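\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\bH}{\bar H}
\newcommand{\bl}{\bar\lambda}
\newcommand{\al}{\alpha}

\title{\bf Divergence of Mather measures\\ of action minimizing random walks\\ in even double wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The discrete Mather measures of action minimizing random walks converge along subsequences in the hyperbolic scaling limit. We show that, in general, no sequence of grids makes them converge for almost all cohomology classes. Let $H=p^2/2-V(x)$ on the circle, where $V$ is any even real-analytic double well that is not $\frac12$-periodic. Take any sequence of grids with vanishing mesh whose mesh ratio tends to a positive number below the CFL bound. Inside the flat part of the effective Hamiltonian, the discrete weak KAM solutions converge for every class, but there is an interval on which the discrete Mather measures diverge for almost every class. Their limit points fill a segment, which we determine from discrete shock profiles. If the mesh ratio and the numerical viscosity both tend to zero, the measures converge inside the flat part.
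\end{abstract}

\tableofcontents

\section{Introduction}

We determine the limit points of the Mather measures of action minimizing random walks in an even double well, and show that the hyperbolic scaling typically prevents their convergence on an interval of cohomology classes.

\subsection{Selection of Mather measure by random walk}

Soga \cite{S} attaches a controlled random walk of least action to a Tonelli Hamiltonian, a class $c$ and a grid with steps $\delta=(h,\tau)$. Its value function solves the Lax-Friedrichs discretization of the cell problem, and its long-time statistics define a discrete Mather measure. In the hyperbolic scaling limit, $\delta\to0$ while $\lambda:=\tau/h$ stays between two positive constants. Then a subsequence of the solutions tends to a viscosity solution, and a subsequence of the measures tends to a Mather measure \cite[Theorems 3.10 and 3.13]{S}. The subsequence is extracted for each $c$ separately. One would like to drop it, or at least to find one sequence of grids that serves almost all $c$.

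Consider $H(x,p)=\frac12p^2-V(x)$ on $\T=\R/\Z$, where
\begin{enumerate}
\item[(V)] $V\in C^2(\T)$ is even and nonnegative, and its zeros are exactly $\pm w$, with $0<w<\frac12$.
\end{enumerate}
An example is $V=\frac12(\cos2\pi x-b)^2$ with $0<b<1$. Set
$$c_*:=\int_0^1\sqrt{2V}\,dx,\qquad \lambda_*:=(2\max V)^{-1/2}.$$
For $|c|<c_*$, the effective Hamiltonian vanishes and the Mather measures are
$$\mu[m]:=m\,\mathfrak d_{(-w,0)}+(1-m)\,\mathfrak d_{(w,0)},\qquad 0\le m\le1,$$
where $\mathfrak d$ denotes a Dirac measure on $\T\times\R$. We call a sequence of grids $\delta_n=(h_n,\tau_n)$ {\it admissible} if
$$h_n/\lambda_n\to0,\qquad \limsup_{n\to\infty}\lambda_n<\lambda_*.$$
The first condition says that the numerical viscosity vanishes, and the second is the CFL condition.

In this paper we prove the following. {\it Let $V$ satisfy {\rm (V)}, be real-analytic and not be $\frac12$-periodic. Take any admissible sequence with $\lambda_n\to\bl$.
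\begin{enumerate}
\item If $\bl>0$, the normalized discrete weak KAM solutions converge for every $|c|<c_*$ {\rm(Theorem \ref{solution})}.
\item If $\bl>0$, there is an explicit $c_0\in[0,c_*)$, depending only on $V$ and $\bl$, such that the discrete Mather measures diverge for all $c$ with $c_0<|c|<c_*$ outside a set that is null and meagre. Their limit points fill an explicit nondegenerate segment {\rm(Theorem \ref{main})}. For $|c|<c_0$ they converge to $\mu[\frac12]$ {\rm(Proposition \ref{inner})}.
\item If $\bl=0$, the discrete Mather measures converge to $\mu[\frac12]$ for every $|c|<c_*$ {\rm(Theorem \ref{symmetry})}.
\end{enumerate}}

Since the claim 2 applies to every subsequence, the subsequence in \cite[Theorem 3.13]{S} must depend on $c$, even when the solutions converge and however small $\bl>0$ is. The $\frac12$-periodic potentials are a true exception, since for them the measures converge. Divergence also occurs, on a smaller interval, for every smooth $V$ satisfying (V) with $V''(w)V'''(w)\ne0$. In dimension $d\ge2$, the same mechanism gives examples in which the rotation vectors of the minimizing random walks diverge (Corollary \ref{rotation}).

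The cause of divergence is the following. The solution has two shocks, and under the hyperbolic scaling each has a width of order $h$. The walk passes from one well to the other by crossing a shock. We show that the mass of a well is asymptotically proportional to a periodic function of the position of this shock relative to the grid. A change of $c$ of order $h$ moves the two shocks across the cells at speeds that are typically incommensurable.

In Section 2, we construct the discrete solution and prove an exact identity between its Mather measure and an even sequence. In Section 3, we introduce the periodic function just mentioned and prove that it is non-constant for all but countably many shock strengths. In Section 4, we pass to the hyperbolic scaling limit.

\subsection{Selection problems and related literature}

The selection problem for vanishing viscosity goes back to Jauslin-Kreiss-Moser \cite{JKM}. Bessi \cite{B} and Anantharaman-Iturriaga-Padilla-S\'anchez Morgado \cite{AIPS} prove convergence of the solutions when the Aubry set consists of finitely many hyperbolic orbits, one of which is singled out by a first order quantity. Iturriaga-S\'anchez Morgado \cite{IS} use higher order terms for mechanical Hamiltonians. Limits of the associated measures are studied by Gomes \cite{G} and Anantharaman \cite{A}. Soga \cite{S4} poses the selection problem for the Lax-Friedrichs scheme in one dimension, and solves it under a similar uniqueness assumption and a regularity assumption. In an even double well, these criteria give a tie. Other discretizations of weak KAM theory are treated by Averboukh \cite{Av} and Camilli-Mendico \cite{CM}.

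On the negative side, Liu-Tran-Yu \cite{LTY} construct a one-dimensional potential whose viscous solutions do not converge; see also Mitake-Ni-Tran \cite{MNT}. For Gibbs measures at low temperature, Chazottes-Hochman \cite{CH} give divergent examples, and Coronel and Rivera-Letelier \cite{CR} obtain divergence along a prescribed sequence of temperatures by perturbing a special interaction. These examples are built for the purpose. Our result concerns all analytic even double wells apart from the $\frac12$-periodic ones, and the measures diverge although the solutions converge. The effect is due to the grid, since the viscous Mather measure of an even potential has an even density.

Discrete shock profiles of monotone schemes are due to Jennings \cite{J}; see Serre \cite{Se} for a survey. It is known from optimal control that discrete adjoints are sensitive to shocks of width $O(h)$. Giles-Ulbrich \cite{GU} obtain their convergence by spreading the shock over a growing number of cells, and the claim 3 above is in the same spirit. We use the duality between the linearized equation and its invariant measure, as in the adjoint method of Evans \cite{E}, and the classical formula for the invariant law of a walk on a ring (see Derrida \cite{D}). Comparing a solution with its mirror image is a discrete substitute for the Wronskian argument that the Hopf-Cole transformation provides in the viscous case.

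\section{Minimizing random walk on grid}

We identify the discrete Mather measure with an invariant law, and then compute it for an even double well.

\subsection{Discrete Mather measure}

In this subsection, $H(x,t,p)$ is any Tonelli Hamiltonian on $\T^d\times\T\times\R^d$ with Lagrangian $L$. Let $h^{-1}=2N$ and $\tau^{-1}$ be even integers. The grid of \cite{S} is the finite set of points $(x_j,t_k)=(hj,\tau k)\in\T^d\times\T$ with $j^1+\dots+j^d+k$ odd. For a function $v$ on it, put
$$(D_tv)^{k+1}_j:=\frac1\tau\Big(v^{k+1}_j-\frac1{2d}\sum_{\omega}v^k_{j+\omega}\Big),\qquad
(D_{x^i}v)^k_j:=\frac{v^k_{j+e_i}-v^k_{j-e_i}}{2h},$$
where $\omega$ runs over $\pm e_1,\dots,\pm e_d$. The discrete cell problem for the pair $(v,\bH_\delta)$ is
\begin{equation}\label{cell}
(D_tv)^{k+1}_j+H(x_j,t_k,c+(D_xv)^k_j)=\bH_\delta .
\end{equation}
We call $v$ a {\it CFL solution} if its control $\xi^{k+1}_j:=H_p(x_j,t_k,c+(D_xv)^k_j)$ satisfies $d\lambda|\xi|_\infty<1$. The discrete weak KAM solutions of \cite{S} have this property. The minimizing random walk jumps from $(x_j,t_{k+1})$ to $(x_{j+\omega},t_k)$ with probability $\frac1{2d}-\frac\lambda2\omega\cdot\xi^{k+1}_j$. Its transition operator $\mathcal P$ satisfies
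\begin{equation}\label{generator}
g-\mathcal Pg=\tau(D_tg+\xi\cdot D_xg).
\end{equation}

A {\it discrete Mather measure} minimizes $\int(L(x,t-\tau,\zeta)-c\cdot\zeta)\,d\mu$ among the long-time averages $\mu$ of the joint law of position, time and control of walks with periodic controls. All these averages are holonomic, that is, $\int(D_tg+\zeta\cdot D_xg)\,d\mu=0$ for every grid function $g$ \cite[Proposition 3.4]{S}.

\begin{Lemma}\label{unique}
Suppose that \eqref{cell} has a CFL solution. Then it is the only CFL solution up to constants, and there is exactly one discrete Mather measure. This measure is the invariant law of the minimizing random walk, lifted to the graph of $\xi$, and it charges every grid point.
\end{Lemma}

\begin{proof}
All $2d$ jumps have positive probability, so the walk is irreducible. Hence it has a unique invariant law, which is positive.

Let $(\hat v,\hat H_\delta)$ be another CFL solution. By symmetry we may assume $\hat H_\delta\le\bH_\delta$. Convexity of $H$ and \eqref{generator} give $g-\mathcal Pg\le\tau(\hat H_\delta-\bH_\delta)\le0$ for $g=\hat v-v$. The walk cannot leave the set of maximum points of $g$. Thus $g$ is constant and $\hat H_\delta=\bH_\delta$.

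Fenchel's inequality gives
$$L(x_j,t_k,\zeta)-c\cdot\zeta\ge-\bH_\delta+(D_tv)^{k+1}_j+\zeta\cdot(D_xv)^k_j,$$
with equality exactly for $\zeta=\xi^{k+1}_j$. So a holonomic measure has action at least $-\bH_\delta$, with equality exactly when it lives on the graph of $\xi$. On this graph, holonomy means invariance by \eqref{generator}. The long-time average of the minimizing walk is such a measure.
\end{proof}

This elementary observation answers the questions on uniqueness and on the support raised in \cite[Subsections 3.1 and 3.4]{S}. Uniqueness of the solution was known for $d=1$; see \cite{NS}, \cite{S}. For time-independent $H$, we integrate out the time variable and denote the measure by $\mu_\delta(c)$.

\subsection{Weak KAM solution for double well}

From now on $d=1$ and $H=\frac12p^2-V$ with (V), except in Subsection \ref{sec-rot}. We look for a time-independent solution $v_j$, $j\in\Z/2N\Z$, whose restriction to the grid then solves \eqref{cell}. Put
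$$y_j:=\lambda\Big(c+\frac{v_j-v_{j-1}}h\Big),\qquad q_j:=\frac{y_j+y_{j+1}}2=\lambda\xi_j.$$
The problem is to find a $2N$-periodic sequence $y$ and a number $\bH_\delta$ with
\begin{equation}\label{rec}
y_{j+1}-y_j=q_j^2-W_j,\qquad W_j:=2\lambda^2(V(x_j)+\bH_\delta),\qquad h\sum_{j=1}^{2N}y_j=\lambda c.
\end{equation}
The CFL condition is $|q_j|<1$. The position of the walk jumps from $j$ to $j\pm1$ with probability $(1\mp q_j)/2$. If $(\mu_j)$ is the invariant law of this chain on $\Z/2N\Z$, then $\mu_\delta(c)=\sum_j\mu_j\mathfrak d_{(x_j,\xi_j)}$.

These definitions make sense for every $\tau>0$, and we no longer require $\tau^{-1}$ to be an integer. The proof of Lemma \ref{unique}, applied to this chain, shows that \eqref{rec} has at most one solution with $|q_j|<1$. When a sequence of grids is given, we usually omit the index $n$.

\begin{Prop}\label{exist}
Take an admissible sequence of grids and $c=c_n\to\bar c\in(-c_*,c_*)$. For large $n$, the problem \eqref{rec} has a solution with
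$$\max_j|y_j|\le\lambda(\lambda_*^{-1}+o(1)),\qquad \bH_\delta\to0,\qquad \sum_j\mu_j\big(V(x_j)+\xi_j^2\big)\to0.$$
\end{Prop}

\begin{proof}
Given $\ep\in(0,1)$, choose a smooth periodic function $p$ with mean $\bar c$ and $|p-\frac{\bar c}{c_*}\sqrt{2V}|\le\ep$. Set
$$y^0_j:=\lambda\Big(c-\bar c+\frac1h\int_{x_{j-1}}^{x_j}p\,dx\Big),\qquad q^0_j:=\frac{y^0_j+y^0_{j+1}}2.$$
Then $y^0$ has mean $\lambda c$, and $y^0_{j+1}-y^0_j=O(\lambda h)=o(\lambda^2)$. With $\beta:=1-\bar c^2/c_*^2>0$ and $C$ depending only on $V$, we get
\begin{equation}\label{test}
(q^0_j)^2-(y^0_{j+1}-y^0_j)-2\lambda^2V(x_j)\le2\lambda^2\big(-\beta V(x_j)+C\ep+o(1)\big).
\end{equation}

Fix $\kappa$ with $\limsup\lambda/\lambda_*<\kappa<1$. Let $F(q):=q^2$ for $|q|\le\kappa$ and $F(q):=2\kappa|q|-\kappa^2$ otherwise. Among periodic sequences of mean $\lambda c$, minimize $\max_jG_j(y)$, where
$$G_j(y):=F(q_j)-(y_{j+1}-y_j)-2\lambda^2V(x_j).$$
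An upper bound for all $G_j$ bounds the increments of $y$ from below, and hence bounds $y$. So the minimum is attained, and we denote it by $2\lambda^2\bH_\delta$. Since $F(q)\le q^2$, the estimate \eqref{test} gives $\limsup\bH_\delta\le0$.

Take a minimizer for which the fewest $G_j$ are maximal. If the $G_j$ are not all equal, some non-maximal $G_k$ has a maximal neighbor. Add a small $t>0$ to $y_k$ and subtract it from $y_{k+1}$. This raises $G_k$ by $2t$, lowers $G_{k\pm1}$ by at least $(1-\kappa)t$ and leaves the others unchanged, contrary to our choice. Therefore $y_{j+1}-y_j=F(q_j)-W_j$ for all $j$.

We have $W_j\le M^2$ with $M=\lambda(\lambda_*^{-1}+o(1))<\kappa$. If $y_j$ is the maximum of $y$, then $F(q_j)\le W_j$. Hence $|q_j|\le M$ and $y_j=q_j+\frac12(W_j-q_j^2)\le M$. If $y_{j+1}$ is the minimum, then again $|q_j|\le M$, and $y_{j+1}=q_j-\frac12(W_j-q_j^2)\ge-M$. Thus $|y|\le M$, and $y$ solves \eqref{rec}.

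Sum the inequalities $y_{j+1}-y_j\ge-W_j$ over $|x_j-w|\le\ep$. This gives
$$-\bH_\delta\le\max_{|x-w|\le\ep}V(x)+O\Big(\frac h{\lambda\ep}\Big),$$
and therefore $\bH_\delta\to0$.

Finally, write $y^0_j-y_j=g_j-g_{j-1}$ with $g$ periodic. The left-hand side of \eqref{test} equals $2\lambda^2\bH_\delta+(q^0_j-q_j)^2+2(g-\mathcal Pg)_j$. Averaging with respect to $(\mu_j)$ yields
$$\sum_j\mu_j\Big(\beta V(x_j)+\frac12\big(\xi_j-q^0_j/\lambda\big)^2\Big)\le C\ep+o(1).$$
Since $|q^0_j|/\lambda\le\sqrt{2V(x_j)}+\ep+o(1)$ and $\ep$ is arbitrary, the last assertion follows.
\end{proof}

The sequence $c_n$ is arbitrary, so for large $n$ the solution exists for all $c$ in any given compact subset of $(-c_*,c_*)$. Define
$$m_n(c):=\sum_{-1/2<x_j<0}\mu_j .$$
By Proposition \ref{exist}, $\mu_{\delta_n}(c)-\mu[m_n(c)]$ tends weakly to $0$. It remains to study the numbers $m_n(c)$.

\subsection{Reflection identity}

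Since $V$ is even, $\tilde y_j:=-y_{1-j}$ solves \eqref{rec} for the class $-c$, with the same $\bH_\delta$ and with $\tilde q_j=-q_{-j}$. Hence $\mu_\delta(-c)$ is the mirror image of $\mu_\delta(c)$. For $c=0$ we have $\tilde y=y$ and $\mu_{-j}=\mu_j$. It is thus enough to treat $c<0$.

Let $c<0$, and set
$$\Delta_j:=\tilde y_j-y_j,\qquad r_j:=\frac{q_j+\tilde q_j}2,\qquad
\phi_j:=\frac12\Big(\frac1{1-r_{j-1}^2}+\frac1{1-r_j^2}\Big).$$
Subtracting the equations for $y$ and $\tilde y$, we find
\begin{equation}\label{Delta}
(1-r_j)\Delta_{j+1}=(1+r_j)\Delta_j.
\end{equation}
The mean of $\Delta$ is $-2\lambda c>0$, so all $\Delta_j$ are positive. From $\Delta_{-j}=\Delta_{j+1}$, $r_{-j}=-r_j$ and \eqref{Delta}, we see that
\begin{equation}\label{nu}
\nu_j:=\frac1{(1+r_j)\Delta_j}\quad\mbox{satisfies}\quad\nu_{-j}=\nu_j .
\end{equation}
Define positive numbers $z_j$, $j\in\Z$, and $K_{ij}$, $i<j$, by
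\begin{equation}\label{z}
z_0=1,\qquad(1-q_j)z_{j+1}=(1+q_j)z_j,\qquad K_{ij}:=\frac{z_j}{(1+q_i)z_i}.
\end{equation}
Note that $K_{i+2N,j+2N}=K_{ij}$.

\begin{Lemma}\label{kernel}
Let $c<0$ and let $y$ solve \eqref{rec} with $|q_j|<1$. The sums $A_i:=\sum_{j>i}K_{ij}$ and $C_j:=\sum_{i<j}K_{ij}$ converge. They are periodic and have the same sum $S$ over a period. The solution depends smoothly on $c$, and
$$\nu_i=\sum_{j>i}K_{ij}\phi_j,\qquad \mu_i=\frac{A_i}S,\qquad h\,\partial_cy_j=\lambda\frac{C_j}S .$$
\end{Lemma}

\begin{proof}
By \eqref{Delta},
$$r_j-q_j=\frac{\Delta_j+\Delta_{j+1}}4=\frac{\Delta_j}{2(1-r_j)}=\frac{\Delta_{j+1}}{2(1+r_j)}.$$
Hence the positive number
$$\Pi_j:=\frac{(1+q_j)z_j}{(1+r_j)\Delta_j}=\frac{(1-q_j)z_{j+1}}{(1-r_j)\Delta_{j+1}}$$
satisfies
\begin{equation}\label{Pi}
\Pi_j=\frac{z_j}{\Delta_j}-\frac{z_j}{2(1-r_j^2)}=\frac{z_{j+1}}{\Delta_{j+1}}+\frac{z_{j+1}}{2(1-r_j^2)},\qquad
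\Pi_{j-1}-\Pi_j=z_j\phi_j .
\end{equation}
In particular $\Pi$ is strictly decreasing, so the constant $z_{j+2N}/z_j=\Pi_{j+2N}/\Pi_j$ is less than $1$. The sums therefore converge, and $\Pi_i=\sum_{j>i}z_j\phi_j$. This is the first formula. The periodicity of $A$ and $C$ and the equality of their sums follow from the periodicity of $K$.

By \eqref{z}, we have
$$(1+q_{i+1})A_{i+1}-(1-q_i)A_i=-1,\qquad (1-q_j)C_{j+1}-(1+q_j)C_j=1.$$
The first relation says that $A$ has the same flux through every edge. So $A$ is invariant, which is the second formula.

The linearization of the recurrence in \eqref{rec} is
$$(1-q_j)\dot y_{j+1}-(1+q_j)\dot y_j=-2\lambda^2\dot H,$$
where $\dot H$ is the variation of $\bH_\delta$. Since $z$ is not periodic, its only periodic solution is $\dot y=-2\lambda^2\dot H\,C$. As $S>0$, the mean of $\dot y$ determines $\dot H$. The implicit function theorem and uniqueness give smoothness in $c$, and $h\sum_j\partial_cy_j=\lambda$ gives the third formula.
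\end{proof}

\begin{Thm}\label{symmetry}
Assume {\rm(V)}. Every solution of \eqref{rec} with $\bar q:=\max_j|q_j|<1$ satisfies
$$1-\bar q^{\,2}\le\frac{\mu_{-j}}{\mu_j}\le\frac1{1-\bar q^{\,2}}\qquad\mbox{for all }j.$$
Along an admissible sequence, $\mu_{\delta_n}(c)\to\mu[\frac12]$ for every $|c|<c_*$ if $\lambda_n\to0$, or if $V$ is $\frac12$-periodic.
\end{Thm}

\begin{proof}
For the inequality we may assume $c<0$. Since $1\le\phi_j\le(1-\bar q^{\,2})^{-1}$, Lemma \ref{kernel} gives $(1-\bar q^{\,2})\nu_j\le A_j\le\nu_j$, and we apply \eqref{nu}. If $\lambda_n\to0$, then $\bar q\to0$ by Proposition \ref{exist}, and $m_n(c)\to\frac12$. If $V$ is $\frac12$-periodic, then $w=\frac14$, and uniqueness gives $\mu_{j+N}=\mu_j$. Again $m_n(c)\to\frac12$.
\end{proof}

\section{Discrete shock profile}

We study the recurrence \eqref{rec} with a frozen coefficient:
\begin{equation}\label{frozen}
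y_{k+1}-y_k=q_k^2-a^2,\qquad q_k=\frac{y_k+y_{k+1}}2,\qquad k\in\Z.
\end{equation}
For $|q|<1$, put $\ell(q):=\log\frac{1+q}{1-q}$.

\subsection{Profile and its weight}

Let $0<a<1$ and $\ell=\ell(a)$. When $q_k<1$, the equation \eqref{frozen} reads
$$y_{k+1}=f_a(y_k),\qquad f_a(y):=2-y-2\sqrt{1+a^2-2y},\qquad f_a'(y_k)=\frac{1+q_k}{1-q_k}.$$
The map $f_a$ is an increasing analytic diffeomorphism of $[-a,a]$. It satisfies $f_a(y)<y$ in the interior and $f_a'(\pm a)=e^{\pm\ell}$.

By Koenigs' theorem \cite[Section 8]{M}, a holomorphic map can be linearized near a fixed point whose multiplier has modulus different from $0$ and $1$, and the normalized linearization depends holomorphically on parameters. Thus there is a germ $\varphi_a(u)=a-u+O(u^2)$, analytic in $(a,u)$, with $\varphi_a(e^\ell u)=f_a(\varphi_a(u))$. Set $Y_a(\theta):=\varphi_a(e^\theta)$ for $\theta$ near $-\infty$, and extend it by
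$$Y_a(\theta+\ell)=f_a(Y_a(\theta)).$$
Then $Y_a$ is a decreasing diffeomorphism of $\R$ onto $(-a,a)$, analytic in $(a,\theta)$. Both $a-Y_a(\theta)$ and $-Y_a'(\theta)$ are asymptotic to $e^\theta$ as $\theta\to-\infty$. We define the {\it weight} of the profile as the positive $\ell$-periodic function
\begin{equation}\label{Gamma}
\Gamma_a(\theta):=-\sum_{k\in\Z}Y_a'(\theta+k\ell).
\end{equation}

The weight is analytic in $(a,\theta)\in(0,1)\times\R$. Indeed, in a small complex neighborhood of a real point $(a_0,\theta_0)$, the terms of \eqref{Gamma} decay geometrically and uniformly. For $k\to-\infty$, this follows from the formula with $\varphi_a$. For $k\to+\infty$, the orbit stays in a disc around $-a_0$ that $f_a$ maps into itself as a uniform contraction.

\begin{Lemma}\label{profile}
\begin{enumerate}
\item Let $0\le a<1$ and let $(y_k)$ solve \eqref{frozen} with $\sup_k|y_k|<1$. Then either $y\equiv a$, or $y\equiv-a$, or $a>0$ and $y_k=Y_a(\theta+k\ell)$ for some $\theta$.
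\item Let $0<a<1$ and $y_k=Y_a(\theta+k\ell)$. Define $\phi_k$ as in Subsection 2.3 with $\tilde y\equiv a$. Then
$$\sum_{k\in\Z}|Y_a'(\theta+k\ell)|\,\phi_k=1.$$
\end{enumerate}
\end{Lemma}

\begin{proof}
1. The relation \eqref{Delta} holds for any two solutions. Applied to $(y_k)$ and $(y_{k+1})$, it shows that $y$ is monotone. Its limits at $\pm\infty$ belong to $\{a,-a\}$, so $|y_k|\le a$. If $a>0$, then $y$ is an orbit of $f_a$ in $[-a,a]$, and the assertion follows.

2. The sequence $z_k:=|Y_a'(\theta+k\ell)|$ satisfies the recurrence in \eqref{z}. So \eqref{Pi} holds with $\Delta_k=a-y_k$. Now $z_k\to0$ as $k\to\pm\infty$, while $z_k/\Delta_k$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$. Hence $\Pi_k$ decreases from $1$ to $0$.
\end{proof}

\subsection{Non-constancy of weight}

The mean of $\Gamma_a$ is $2a/\ell(a)$. We need to know that $\Gamma_a$ oscillates about this mean. We prove it for strong shocks and reach the others by analyticity.

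\begin{Prop}\label{nonconstant}
We have
$$\liminf_{a\to1}\frac{\max\Gamma_a}{\min\Gamma_a}\ge2.$$
The set $\mathcal E:=\{a\in(0,1)\,|\,\Gamma_a\mbox{ is constant}\}$ has no accumulation point in $(0,1)$.
\end{Prop}

\begin{proof}
Put $\ep:=1-a$ and
$$T(\theta):=a-\tfrac12\big(Y_a(\theta)+Y_a(\theta+\ell)\big),\qquad T_+(\theta):=T(\theta+\ell).$$
Then $T$ increases from $0$ to $2a$, and $\Gamma_a(\theta)=\sum_kT'(\theta+k\ell)$. From \eqref{frozen} we get $(1+q_k)^2=1+a^2+2y_{k+1}$ and $(1-q_{k+1})^2=1+a^2-2y_{k+1}$. Adding these, and then differentiating, we obtain
\begin{equation}\label{T}
T_+(2\ep+T_+)=T(2+2a-T),\qquad T_+'(\ep+T_+)=T'(1+a-T).
\end{equation}
Hence $\psi:=T'/T$ satisfies $\psi(\theta+\ell)=g(\theta)\psi(\theta)$, where
$$g:=\frac{2\ep+T_+}{2\ep+2T_+}\cdot\frac{2+2a-2T}{2+2a-T}.$$
Both factors lie in $(0,1)$ and decrease with $\theta$. Since $\psi(-\infty)=1$, we have $\psi(\theta)=\prod_{i\ge1}g(\theta-i\ell)$.

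Fix $R>1$ and an integer $M\ge1$, and let $\ep<1/(4R)$. Define $\theta_0<\theta_1$ by $T(\theta_0)=\ep/R$ and $T(\theta_1)=\ep R$. We compare the two products factor by factor. For every $k\ge0$, this gives
\begin{equation}\label{gain}
\frac{\psi(\theta_0+k\ell)}{\psi(\theta_1+k\ell)}\ge\frac{g(\theta_0-\ell)}{g(\theta_1-\ell)}\ge\frac{2+1/R}{2+2/R}\cdot\frac{2+2R}{2+R}=\frac{2R+1}{R+2}.
\end{equation}
At $\theta_0$, the relation \eqref{T} gives $T_+(2\ep+T_+)\ge2\ep/R>8\ep^2$, so $T_+(\theta_0)>2\ep$. Therefore $g\le\frac23$ on $[\theta_0,\infty)$, and for $k\ge0$,
\begin{equation}\label{loss}
\log\frac{T(\theta_1+k\ell)}{T(\theta_0+k\ell)}=\int_{\theta_0}^{\theta_1}\psi(\theta+k\ell)\,d\theta\le\Big(\frac23\Big)^k\log R^2 .
\end{equation}
Since $T'=\psi T$, the estimates \eqref{gain} and \eqref{loss} yield
$$\Gamma_a(\theta_0)\ge\frac{2R+1}{R+2}\,R^{-2(2/3)^M}\sum_{k\ge M}T'(\theta_1+k\ell).$$

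Now let $a\to1$. By \eqref{T} we have $T_+\le2\sqrt T$, so $t:=T(\theta_1+M\ell)\to0$. The second relation in \eqref{T} shows that, for all $k<M$,
$$\frac{T'(\theta_1+k\ell)}{T'(\theta_1+(k+1)\ell)}\le\frac{\ep+t}{1+a-t}\to0.$$
Thus the sum of the terms with $k<M$ is negligible compared with the term $k=M$, and $\sum_{k\ge M}T'(\theta_1+k\ell)=(1-o(1))\Gamma_a(\theta_1)$. Letting $M\to\infty$ and then $R\to\infty$ proves the first assertion.

In particular, $\Gamma_{a_0}'(\theta)\ne0$ for some $a_0$ and $\theta$. The analytic function $a\mapsto\Gamma_a'(\theta)$ on $(0,1)$ is then not identically zero, and it vanishes on $\mathcal E$.
\end{proof}

\section{Hyperbolic scaling limit}

In Subsections 4.1--4.3, we assume (V) and fix an admissible sequence with $\lambda_n\to\bl\in(0,\lambda_*)$. We use the following notation, where $\al=1,2$:
\begin{align*}
&a(x):=\bl\sqrt{2V(x)},\qquad w_1:=-w,\quad w_2:=w,\quad w_3:=1-w,\\
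&b_1:=0,\quad b_2:=\tfrac12,\qquad \sigma_\al:=\int_{w_\al}^{b_\al}\ell(a(x))\,dx .
\end{align*}
The potential is symmetric about the midpoint $b_\al$ of $[w_\al,w_{\al+1}]$. For $0\le\sigma\le\max\{\sigma_1,\sigma_2\}$, define $s_\al(\sigma)\in[w_\al,b_\al]$ and $\mathfrak c(\sigma)$ by
\begin{equation}\label{shock}
\int_{w_\al}^{s_\al}\ell(a(x))\,dx=\min\{\sigma,\sigma_\al\},\qquad
\mathfrak c(\sigma):=-2\sum_{\al=1,2}\int_{s_\al}^{b_\al}\sqrt{2V}\,dx .
\end{equation}
The function $\mathfrak c$ is continuous and increases strictly from $-c_*$ to $0$. Thus each class in $(-c_*,0]$ determines $\sigma$ and $s_\al$, and with them
$$a_\al:=a(s_\al),\qquad\ell_\al:=\ell(a_\al).$$
Finally, put $c_0:=-\mathfrak c(\min\{\sigma_1,\sigma_2\})\in[0,c_*)$.

\subsection{Convergence of weak KAM solution}

\begin{Thm}\label{solution}
Let $c=c_n\to\bar c\in(-c_*,0)$, and let $s_1,s_2$ correspond to $\bar c$. Let $u$ be the periodic function equal to $a$ on $[w_\al,s_\al)$ and to $-a$ on $[s_\al,w_{\al+1})$.
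\begin{enumerate}
\item We have $y_j-u(x_j)\to0$ uniformly outside every neighborhood of $s_1,s_2$ in $\T$. In a small fixed neighborhood of $s_\al$, and for large $n$, the sequence $y$ changes sign exactly once, from positive to nonpositive.
\item We have $h\log\Delta_j-\Psi(x_j)\to0$ uniformly, where $\Psi$ is a continuous function on $\T$ whose minimum points are exactly $\pm w$.
\end{enumerate}
Moreover, for every fixed $|c|<c_*$, the solutions normalized by $v_0=0$ converge uniformly.
\end{Thm}

\begin{proof}
Suppose $x_{j_n}\to x$. By Proposition \ref{exist}, a subsequence of $(y_{j_n+k})_{k\in\Z}$ converges pointwise to a solution of \eqref{frozen} with $a=a(x)$ and supremum norm less than $1$. We call it a local limit. Lemma \ref{profile} lists the local limits, and we deduce three facts.
\begin{enumerate}
\item[(i)] We have $|y_j|\le a(x_j)+o(1)$ uniformly in $j$.
\item[(ii)] On a compact subset of $(w_\al,w_{\al+1})$, the pattern $y_j\le0<y_{j+1}$ does not occur for large $n$.
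\item[(iii)] If $y>0$ on a fixed neighborhood of $x$ for all large $n$, every local limit at $x$ is the constant $a(x)$. If $y\le0$ there, it is the constant $-a(x)$.
\end{enumerate}
By (ii) and a diagonal argument, every subsequence has a further subsequence and points $s_\al\in[w_\al,w_{\al+1}]$ with the following property: eventually $y>0$ on each compact subset of $(w_\al,s_\al)$, and $y\le0$ on each compact subset of $(s_\al,w_{\al+1})$. By (i) and (iii), $y$ converges away from these points to the function $u$ built from them. We must show that they are the points given by \eqref{shock}.

The mirror image $\tilde y$ converges to $\tilde u(x)=-u(-x)$. This function has the same form as $u$, with the points $s_\al':=2b_\al-s_\al$. Since $\Delta>0$, we have $s_\al\le b_\al\le s_\al'$. By \eqref{Delta}, $\log\Delta_{j+1}-\log\Delta_j=\ell(r_j)$. Also $2\lambda|c|\le\max\Delta\le2$. Hence $h\log\Delta_j-\Psi(x_j)\to0$ uniformly, where $\max\Psi=0$ and
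$$\Psi'=\ell(a)\ \mbox{ on }(w_\al,s_\al),\quad\Psi'=0\ \mbox{ on }(s_\al,s_\al'),\quad\Psi'=-\ell(a)\ \mbox{ on }(s_\al',w_{\al+1}).$$
By symmetry $\Psi(w_1)=\Psi(w_2)$, and we denote this value by $-\sigma$. From $\max\Psi=0$ we get $0\le\sigma\le\max\{\sigma_1,\sigma_2\}$.

If $s_\al<b_\al$, then $\Delta$ tends to $2a>0$ on $(s_\al,s_\al')$, so $\Psi(s_\al)=0$. If $s_\al=b_\al$, then $\Psi(b_\al)\le0$ gives $\sigma_\al\le\sigma$. In both cases the first relation in \eqref{shock} holds. The condition on the mean in \eqref{rec} gives $\bl\bar c=\int_0^1u\,dx=\bl\,\mathfrak c(\sigma)$. This determines $\sigma$, so the whole sequence converges. Since $\sigma>0$, we have $s_\al>w_\al$, and the claims 1 and 2 follow.

For fixed $c<0$, the convergence of $v$ follows by summation. For $c>0$ it follows by reflection. For $c=0$ we have $\tilde y=y$, which forces $s_\al=b_\al$ in the argument above.
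\end{proof}

\subsection{Asymptotics of Mather measure}

The next proposition expresses two quantities through the phases of the shocks: the masses of the wells, and the response of the shocks to a change of $c$.

\begin{Prop}\label{key}
Let $c=c_n\to\bar c\in(-c_*,-c_0)$. Suppose that indices $j_\al=j_\al(n)$ and real numbers $\theta_\al$ satisfy
$$x_{j_\al}\to s_\al,\qquad y_{j_\al}\to Y_{a_\al}(\theta_\al)\qquad(\al=1,2).$$
Then
$$m_n(c_n)\to\frac{\Gamma_{a_1}(\theta_1)}{\Gamma_{a_1}(\theta_1)+\Gamma_{a_2}(\theta_2)},\qquad
h\,\partial_cy_{j_\al}\to\frac{-\bl\,Y_{a_\al}'(\theta_\al)}{\Gamma_{a_1}(\theta_1)+\Gamma_{a_2}(\theta_2)} .$$
\end{Prop}

\begin{proof}
Write $\gamma_\al:=\Gamma_{a_\al}(\theta_\al)$ and $\eta_\al:=|Y'_{a_\al}(\theta_\al)|$. Here $0<\sigma<\min\{\sigma_1,\sigma_2\}$. By \eqref{z} and Theorem \ref{solution},
\begin{equation}\label{Z}
h\log z_j-Z(x_j)\to0\ \mbox{ locally uniformly on }\R,\qquad Z(x):=\int_0^x\ell(u(s))\,ds .
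\end{equation}
The function $Z$ rises by $\sigma$ on $[w_\al,s_\al]$ and falls by $2\sigma_\al-\sigma>\sigma$ on $[s_\al,w_{\al+1}]$. Fix $\ep>0$ so small that $s_\al$ is the only maximum point of $Z$ on $[w_\al-\ep,\infty)$, and that the closed $\ep$-neighborhoods of $w_1,s_1,w_2,s_2$ in $\T$ are disjoint. Put
$$I_\al:=\{i\in\Z\,|\,|x_i-w_\al|\le\ep\},\qquad \Sigma_\al:=\{j\in\Z\,|\,|x_j-s_\al|\le\ep\}.$$
By \eqref{Z}, and because the constant $z_{j+2N}/z_j$ is exponentially small in $1/h$,
\begin{equation}\label{outside}
\sum_{x_j\ge w_\al-\ep,\ j\notin\Sigma_\al}\frac{z_j}{z_{j_\al}}\to0 .
\end{equation}

We turn to the indices in $\Sigma_\al$. By Lemma \ref{profile}, $y_{j_\al+k}\to Y_{a_\al}(\theta_\al+k\ell_\al)$ for each fixed $k$. Hence
$$\frac{z_{j_\al+k}}{z_{j_\al}}\to\frac{|Y'_{a_\al}(\theta_\al+k\ell_\al)|}{\eta_\al}.$$
Since $s_\al<s_\al'$, we also have $\tilde y_{j_\al+k}\to a_\al$. So $\phi_{j_\al+k}$ tends to the number $\phi_k$ in the claim 2 of Lemma \ref{profile}.

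The only sign change of $y$ in $\Sigma_\al$ lies within a bounded number of sites from $j_\al$. Away from it, $|y_{j+1}-y_j|\le2|q_j|$, and \eqref{rec} gives $3|q_j|\ge W_j$. On $\Sigma_\al$, the numbers $W_j$ are bounded below by a positive constant. Thus $q_j$ is uniformly positive on the left of the sign change and uniformly negative on its right. Consequently $z_{j_\al+k}/z_{j_\al}\le C\vartheta^{|k|}$ on $\Sigma_\al$, with $C$ and $\vartheta<1$ independent of $n$. Dominated convergence, \eqref{outside} and Lemma \ref{profile} give, uniformly in $i\in I_\al$,
$$\sum_{j>i}\frac{z_j}{z_{j_\al}}\to\frac{\gamma_\al}{\eta_\al},\qquad
\sum_{j>i}\frac{z_j\phi_j}{z_{j_\al}}\to\frac1{\eta_\al}.$$

By Lemma \ref{kernel}, $K_{ij}/\nu_i=z_j/\sum_{k>i}z_k\phi_k$. Therefore, uniformly in $i\in I_\al$,
\begin{equation}\label{rows}
\frac{A_i}{\nu_i}\to\gamma_\al,\qquad\frac{K_{ij_\al}}{\nu_i}\to\eta_\al,\qquad
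\sum_{j>i,\ j\notin\Sigma_\al}\frac{K_{ij}}{\nu_i}\to0 .
\end{equation}
Since $I_1=-I_2$, the symmetry \eqref{nu} gives $\sum_{I_1}\nu_i=\sum_{I_2}\nu_i=:P$. By the claim 2 of Theorem \ref{solution}, the sum of $\nu_i$ over the other indices in $(-N,N]$ is $o(P)$. The same holds for $A_i\le\nu_i$. Hence
$$\sum_{i\in I_\al}A_i=(\gamma_\al+o(1))P,\qquad S=(\gamma_1+\gamma_2+o(1))P.$$
By the periodicity of $K$ and \eqref{rows},
$$C_{j_\al}=\sum_{-N<i\le N}\ \sum_{j>i,\ j\equiv j_\al\ ({\rm mod}\ 2N)}K_{ij}=(\eta_\al+o(1))P .$$
Both assertions now follow from Lemma \ref{kernel}.
\end{proof}

\begin{Prop}\label{inner}
If $|c|<c_0$, then $\mu_{\delta_n}(c)\to\mu[\frac12]$.
\end{Prop}

\begin{proof}
We may assume $-c_0<c<0$. Then $\sigma$ lies strictly between $\sigma_1$ and $\sigma_2$. Suppose $\sigma_1<\sigma<\sigma_2$. The function $Z$ in \eqref{Z} rises and then falls by $\sigma_1$ on $[w_1,w_2]$. So $s_2$ is its only maximum point on $[w_1-\ep,\infty)$ for small $\ep$. As in \eqref{outside}, we get
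$$\frac{A_i}{\nu_i}=\frac{\sum_{j>i}z_j}{\sum_{j>i}z_j\phi_j}=(1+o(1))\frac{\sum_{\Sigma_2}z_j}{\sum_{\Sigma_2}z_j\phi_j}$$
uniformly in $i\in I_1\cup I_2$. By \eqref{nu}, the ratio of the masses of $I_1$ and $I_2$ tends to $1$. If $\sigma_2<\sigma<\sigma_1$, use $w_2,w_3,s_1+1$ in place of $w_1,w_2,s_2$.
\end{proof}

\subsection{Divergence of Mather measure}

We call a class $c\in(-c_*,-c_0)$ {\it nonresonant} if $\ell_1/\ell_2$ is irrational. For every $c\in(-c_*,-c_0)$, define
$$J(c):=\left[\frac{\min\Gamma_{a_1}}{\min\Gamma_{a_1}+\max\Gamma_{a_2}},\ \frac{\max\Gamma_{a_1}}{\max\Gamma_{a_1}+\min\Gamma_{a_2}}\right],\qquad J(-c):=1-J(c).$$
This interval depends only on $V$, $\bl$ and $c$. It is nondegenerate unless both $a_1$ and $a_2$ belong to $\mathcal E$.

\begin{Thm}\label{limitset}
For every $c\in(-c_*,-c_0)$, all limit points of $m_n(c)$ lie in $J(c)$. There is a null and meagre set $\mathcal N$, depending on the sequence of grids, such that the set of limit points equals $J(c)$ for every nonresonant $c\notin\mathcal N$.
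\end{Thm}

\begin{proof}
Fix $\bar c\in(-c_*,-c_0)$. Let $j_\al$ be the index near $s_\al$ with $y_{j_\al}>0\ge y_{j_\al+1}$ for this class. Then $x_{j_\al}\to s_\al$, and the local limits at $j_\al$ are not constant. So every subsequence has a further subsequence to which Proposition \ref{key} applies. This proves the first assertion.

Keep these indices and vary the class on the scale $h_n$, by setting
$$\zeta^n_\al(t):=y_{j_\al}\big|_{c=\bar c+h_nt}.$$
By Lemma \ref{kernel}, $0<(\zeta^n_\al)'\le\lambda_n$. Along a subsequence, $\zeta^n_\al$ converges locally uniformly on $\R$ to a function $\zeta_\al$ with $|\zeta_\al(0)|<a_\al$. Consider the largest open interval around $0$ on which $|\zeta_\al|<a_\al$ for both $\al$. On it, write $\zeta_\al(t)=Y_{a_\al}(\theta_\al(t))$. Proposition \ref{key} gives the pointwise limit of $(\zeta^n_\al)'$ there, and this limit is continuous. By bounded convergence it equals $\zeta_\al'$. Thus
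\begin{equation}\label{flow}
\theta_1'=\theta_2'=-\frac{\bl}{\Gamma_{a_1}(\theta_1)+\Gamma_{a_2}(\theta_2)} .
\end{equation}
The right-hand side lies between two negative constants. Hence the interval is all of $\R$, and $(\theta_1,\theta_2)$ runs over a whole line of slope $1$. Apply Proposition \ref{key} to $c_n=\bar c+h_nt_n$ for an arbitrary convergent sequence $t_n$. We obtain, along the subsequence and locally uniformly in $t$,
\begin{equation}\label{zoom}
m_n(\bar c+h_nt)\to m_\infty(t):=\frac{\Gamma_{a_1}(\theta_1(t))}{\Gamma_{a_1}(\theta_1(t))+\Gamma_{a_2}(\theta_2(t))}.
\end{equation}
If $\bar c$ is nonresonant, the line is dense in $\R/\ell_1\Z\times\R/\ell_2\Z$. The range of $m_\infty$ is then dense in $J(\bar c)$.

Let $U$ be an open interval with rational endpoints, and let $n_0\ge1$ be an integer. Denote by $\mathcal A(U,n_0)$ the set of nonresonant $c$ such that $J(c)$ meets $U$, while $m_n(c)$ is defined and lies outside $U$ for all $n\ge n_0$. Let $\bar c\in\mathcal A(U,n_0)$. Then $m_\infty$ takes a value in $U$. By \eqref{zoom}, there are $t'<t''$ such that, for infinitely many $n$,
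$$m_n(c)\in U\qquad\mbox{for all }c\in(\bar c+h_nt',\ \bar c+h_nt'').$$
For $n\ge n_0$, these open intervals miss the closure of $\mathcal A(U,n_0)$. They have length $(t''-t')h_n$ and lie within $O(h_n)$ of $\bar c$. So $\bar c$ is neither an interior point nor a density point of this closure. It follows that $\mathcal A(U,n_0)$ is nowhere dense, and null by the Lebesgue density theorem.

Let $\mathcal N$ be the countable union of the sets $\mathcal A(U,n_0)$. If $c\notin\mathcal N$ is nonresonant, $m_n(c)$ visits every such $U$ that meets $J(c)$ infinitely often. This proves the second assertion.
\end{proof}

We now obtain the main result.

\begin{Thm}\label{main}
Assume {\rm(V)}, and take any admissible sequence of grids with $\lambda_n\to\bl>0$.
\begin{enumerate}
\item Let $V$ be real-analytic and not $\frac12$-periodic. For all $c$ with $c_0<|c|<c_*$ outside a null and meagre set, the interval $J(c)$ is nondegenerate, and the set of weak limit points of $\mu_{\delta_n}(c)$ is $\{\mu[m]\,|\,m\in J(c)\}$. In particular, $\mu_{\delta_n}(c)$ diverges.
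\item Let $V$ be $C^\infty$ with $V''(w)V'''(w)\ne0$. The same conclusion holds for $c_0'<|c|<c_*$, where $c_0'\in[c_0,c_*)$ depends only on $V$ and $\bl$.
\end{enumerate}
\end{Thm}

\begin{proof}
By reflection we may assume $c<0$, and we use $\sigma\in(0,\min\{\sigma_1,\sigma_2\})$ as the parameter. By Theorem \ref{limitset}, it suffices to show that $\ell_1/\ell_2$ is irrational and $a_1\notin\mathcal E$ for all but countably many $\sigma$ in the relevant range. The set $\mathcal E$ is countable by Proposition \ref{nonconstant}. So it is enough that $\ell_1$ and $\ell_1/\ell_2$ have countable level sets.

1. Both functions are analytic in $\sigma$. The function $\ell_1$ is positive and tends to $0$ with $\sigma$, so it is not constant. Suppose that $\ell_1/\ell_2$ is a constant $\rho$. Since $ds_\al/d\sigma=1/\ell_\al$, we get $s_2-w_2=\rho(s_1-w_1)$. Hence
$$\ell(a(-w+s))=\rho\,\ell(a(w+\rho s))\qquad\mbox{for small }s>0.$$
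As $V$ is even, nonnegative and analytic, $a(\pm w+s)\sim\beta s^k$ for $s\to0+$, with the same $\beta>0$ and $k\ge1$ for both signs. This forces $\rho^{k+1}=1$, so $\rho=1$. By analyticity, $V$ has period $2w$. Then $3w$ is a zero of $V$, which gives $w=\frac14$. Thus $V$ is $\frac12$-periodic, a contradiction.

2. For small $s\ge0$, the function $\ell(a(w_\al+s))$ is smooth and equals $\beta s+\beta_\al s^2+O(s^3)$, where $\beta>0$ and $\beta_1=-\beta_2\ne0$. By \eqref{shock}, $\ell_\al$ is then a smooth function of $t=\sqrt{2\sigma/\beta}\ge0$, with
$$\ell_\al=\beta t+\tfrac23\beta_\al t^2+O(t^3).$$
So $\ell_1$ and $\ell_1/\ell_2$ are strictly monotone for small $\sigma$.
\end{proof}

\begin{Cor}
Let $V$ satisfy {\rm(V)}, be real-analytic and not be $\frac12$-periodic. Along an admissible sequence, $\mu_{\delta_n}(c)$ converges for almost every $c\in(-c_*,c_*)$ if and only if $\lambda_n\to0$.
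\end{Cor}

\begin{proof}
If $\lambda_n\to0$, apply Theorem \ref{symmetry}. Otherwise, apply Theorem \ref{main} to a subsequence along which $\lambda_n$ has a positive limit.
\end{proof}

The size of the oscillation depends on $\bl$. By Theorem \ref{symmetry}, it is at most $O(\bl^2)$ for small $\bl$. Near the CFL bound it can be large. Indeed, the values of $m/(1-m)$ at the two ends of $J(c)$ have the ratio
$$\frac{\max\Gamma_{a_1}}{\min\Gamma_{a_1}}\cdot\frac{\max\Gamma_{a_2}}{\min\Gamma_{a_2}}.$$
Take $V=\frac12(\cos2\pi x-b)^2$. For $b=0$, we have $\lambda_*=1$ and $\sigma_1=\sigma_2$, and both $a_\al$ tend to $\bl$ as $\sigma\to\sigma_1$. Choose $\bl$ close to $1$, and then $b>0$ small. By continuity and Proposition \ref{nonconstant}, the above ratio then exceeds any prescribed number less than $4$ on an interval of classes.

As for the forward problem of \cite{S}, its time-independent equation is \eqref{cell} with the sign of $D_t$ reversed. It is solved by $j\mapsto-v_{-j}$, and the maximizing walk jumps from $j$ to $j\pm1$ with probability $(1\pm q_{-j})/2$. This is the mirror image of the minimizing walk, so it gives the mass $1-m_n(c)+o(1)$ to the well $-w$. In the situation of Theorem \ref{main}, the forward measures therefore diverge as well, and their difference from the backward measures does not tend to zero.

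\subsection{Divergence of rotation vector}\label{sec-rot}

Let $\bar\gamma^k$ be the expected position at time $t_k$ of the minimizing random walk lifted to $\R^d$. Its rotation vector is $\lim_{k\to-\infty}\bar\gamma^k/t_k$; see \cite[Theorem 3.3]{S}. The mean of a backward jump is $-\tau\xi$, so this vector is the average of $\xi$ with respect to the invariant law.

\begin{Cor}\label{rotation}
Let $d\ge2$, and let $V$ be as in the claim 1 of Theorem \ref{main}. On $\T^d$, consider
$$H(x,p)=\tfrac12|p|^2+(p\cdot e_2)\sin(2\pi x^1)-V(x^1).$$
Take any sequence of grids with $h_n\to0$ and $d\lambda_n\to\bl\in(0,\min\{1,\lambda_*\})$. For almost every real $c$ with $c_0<|c|<c_*$, the rotation vectors of the minimizing random walks of the class $ce_1$ diverge.
\end{Cor}

\begin{proof}
For functions of $x^1$ alone, \eqref{cell} is the one-dimensional problem with the time step $d\tau$. Its solution has the control
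$$\xi=\frac{q_j}{d\lambda}\,e_1+\sin(2\pi x_j)\,e_2,$$
where $j$ is the index of the first coordinate. So it is a CFL solution for large $n$, and the only one up to constants by Lemma \ref{unique}. The first coordinate of the walk jumps by $\pm h$ with probability $(1\mp q_j)/(2d)$ and otherwise rests. Its invariant law is therefore $(\mu_j)$. The second component of the rotation vector is
$$\sum_j\mu_j\sin(2\pi x_j)=(1-2m_n(c))\sin(2\pi w)+o(1),$$
which diverges by Theorem \ref{main}.
\end{proof}

\end{document}
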